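\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\W}{\mathbf{W}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}
\title{Concentration with the true covariance for strongly Rayleigh vectors using size biasing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\W\in\{0,1\}^k$ be strongly Rayleigh and let $A_1,\ldots,A_k$ be Hermitian $d\times d$ matrices of norm at most $R$. For $S=\sum_i(W_i-EW_i)A_i$ and $\sigma^2=\|ES^2\|$ we prove
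\[
P(\lambda_{\max}(S)\ge t)\le d\exp\left(-\frac{t^2}{2\sigma^2+100Rt\sqrt L}\right),
\]
with an explicit $L\le1+\log k$. This is the matrix Bernstein inequality with the true variance, which can be far smaller than the variance for independent coordinates. We also show that the moments of $S$ of even order $q\ge\max(4,\log d)$ match those of the Gaussian matrix with the same covariance, up to an explicit error. For scalar sums we obtain Bennett's inequality with the true variance and the classical constants, and for vector sums a dimension free Bernstein bound. Neither of these contains a logarithmic factor.

The matrix results come from a bound on the change of the covariance matrix under size biasing. Applications include sampling designs, determinantal quadrature and random graphs with dependent edges.
\end{abstract}

\section{Introduction}
A random vector $\W$ with nonnegative coordinates and means $\mu_l>0$ has a size biased version $\W^l$ in each direction $l$, defined by
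\[
E(W_lf(\W))=\mu_lEf(\W^l).
\]
Couplings of $\W$ with $\W^l$ are a basic tool in Stein's method. Ghosh and Goldstein \cite{gg} showed that a bounded coupling gives concentration, and Ghosh \cite{ghosh} extended this to vectors. In their inequalities the place of the variance is taken by a multiple of the mean. Boundedness alone cannot give the variance. If $W$ equals $N$ with probability $1-1/N$ and is Poisson with mean $N$ otherwise, then $W$ has variance $1$ and a size bias coupling bounded by $1$, yet $P(W\ge N+\sqrt N)$ is of order $1/N$.

In this paper we recover the true covariance for a large class of vectors with bounded size bias couplings. A vector $\W\in\{0,1\}^k$ is \emph{strongly Rayleigh} \cite{bbl} if
\[
E\prod_{i=1}^kz_i^{W_i}\ne0\quad\mbox{whenever $\operatorname{Im}z_i>0$ for all $i$.}
\]
Examples are determinantal processes with Hermitian kernel, random spanning trees, the symmetric exclusion process started from a fixed configuration, and several standard sampling designs \cite{bbl,bj}. Such a vector can be coupled with $\W^l$ so that at most two coordinates change \cite{pp}. These models are used in sampling because negative correlation reduces the variance, often by a power of the sample size. A tail bound in terms of the means cannot show this reduction.

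Pemantle and Peres \cite{pp} proved concentration for Lipschitz functions of strongly Rayleigh vectors. Matrix inequalities are due to Kyng and Song \cite{ks}, Kaufman, Kyng and Sold\`a \cite{kks}, and Adamczak and Kavvadias \cite{ak}. All of them use variance proxies that ignore the correlations. At the true scale, central limit theorems are known \cite{glp,ms}, and tail bounds are known for special models. Breuer and Duits \cite{bd} proved a scalar Bernstein inequality for determinantal processes with a constant multiple of the true variance. It was extended to further kernels and to vector statistics in \cite{bgst}. Bertail and Cl\'emen\c{c}on \cite{bc} treated conditional Poisson sampling. To our knowledge, no matrix Bernstein inequality with the true variance was available, even for determinantal processes.

For independent summands, Brailovskaya and van Handel \cite{bvh} went beyond the Bernstein inequality by comparing the sum with a Gaussian matrix; see also \cite{tropp2}. We prove such a comparison for all strongly Rayleigh vectors.

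Section 2 contains the size bias estimate and the matrix Bernstein inequality, Theorem \ref{thm-main}. Section 3 gives the Gaussian comparison, Theorem \ref{thm-gauss}. In Section 4 we prove the sharp scalar inequality, Theorem \ref{thm-scalar}, and its consequence for vectors. Section 5 gives three applications.

\section{The main result}
Hermitian matrices are ordered in the positive semidefinite sense, and $\|\cdot\|$ is the operator norm. We write $\Tr$ for the trace, $\tr=d^{-1}\Tr$, and $\log_+=\max(\log,0)$. The letter $C$ denotes universal constants. Throughout, $\bmu=E\W$ and
\[
S=\sum_i(W_i-\mu_i)A_i,\qquad V=ES^2,\qquad Q=\sum_i\mu_iA_i^2 .
\]

\begin{theorem}\label{thm-main}
Suppose $\W\in\{0,1\}^k$ is strongly Rayleigh and $A_1,\ldots,A_k$ are Hermitian $d\times d$ matrices with $\|A_i\|\le R$. Let $\sigma>0$ satisfy $\|V\|\le\sigma^2$, and put
\[
L=1+\log_+\min\left(k,\frac{\|Q\|}{\sigma^2}\right).
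\]
Then for all $t\ge0$,
\begin{equation}\label{main}
P(\lambda_{\max}(S)\ge t),\;P(\lambda_{\min}(S)\le-t)\le d\exp\left(-\frac{t^2}{2\sigma^2+100Rt\sqrt L}\right).
\end{equation}
\end{theorem}

\begin{remark}
The term $2\sigma^2$ is optimal, by the central limit theorem. We always have $V\le2Q$, and the choice $\sigma^2=2\|Q\|$ gives $L=1$ and a bound in terms of the means. For commuting matrices, Theorem \ref{thm-scalar} and a union bound remove the factor $\sqrt L$. We do not know whether it can be removed in general.
\end{remark}

We use two facts from \cite{bbl}. First, the strongly Rayleigh property is preserved by taking marginals, by conditioning on the value of a coordinate, and by the map $\W\mapsto\mathbf1-\W$. Second, a strongly Rayleigh vector with $k$ coordinates is a marginal of one with $2k$ coordinates that is \emph{homogeneous}, meaning that the sum of its coordinates is constant. Giving the new coordinates the coefficient $0$, we may work with homogeneous vectors.

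We also need a classical property of rational functions. If a real rational function $h$ has $\operatorname{Im}h\ge0$ on the upper half plane and has no pole in $[0,\infty)$, then $h(s)=\alpha+\beta s-\sum_j\gamma_j/(s+x_j)$ with $\beta,\gamma_j\ge0$ and $x_j>0$. In particular
\begin{equation}\label{pick}
h'\ge0\quad\mbox{and}\quad h''\le0\quad\mbox{on $[0,\infty)$.}
\end{equation}
The same property lies behind the barrier method of Marcus, Spielman and Srivastava \cite{mss}.

Let $\W$ be homogeneous with covariance matrix $\Sigma$. Put $c_{ij}=-\Sigma_{ij}$ for $i\ne j$, $v_l=\mu_l(1-\mu_l)$ and $\xi_l=W_l-\mu_l$. The rows of $\Sigma$ sum to zero, so
\begin{equation}\label{laplacian}
\Sigma=\sum_{i<j}c_{ij}(\e_i-\e_j)(\e_i-\e_j)^t,\qquad v_l=\sum_{j\ne l}c_{lj}.
\end{equation}
If $v_l>0$, define $\delta_{lj}=c_{lj}/v_l=E(W_j|W_l=0)-E(W_j|W_l=1)$ for $j\ne l$. These numbers sum to one. Define also
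\begin{gather*}
\bb_l=\sum_{j\ne l}\delta_{lj}(\e_l-\e_j),\qquad
\Gamma_l=\sum_{j\ne l}\delta_{lj}(\e_l-\e_j)(\e_l-\e_j)^t,\\
\Delta_l=\Cov(\W|W_l=1)-\Cov(\W|W_l=0).
\end{gather*}
If $v_l=0$, set all these quantities to zero. In both cases
\begin{equation}\label{step}
E(\W|W_l)=\bmu+\xi_l\bb_l,\qquad
\Cov(\W|W_l)=\Sigma-v_l\bb_l\bb_l^t+\xi_l\Delta_l,\qquad
\sum_lv_l\Gamma_l=2\Sigma.
\end{equation}

The size biased vector $\W^l$ has the law of $\W$ given $W_l=1$. When $W_l=0$, the size bias coupling moves one point to $l$, taking it from $j$ with probability $\delta_{lj}$. The next lemma says that the covariance of the whole vector changes by at most the covariance of this one move.

\begin{lemma}\label{lem-key}
If $\W$ is homogeneous and strongly Rayleigh, then $\delta_{lj}\ge0$ and
\[
\pm\Delta_l\le\Gamma_l-\bb_l\bb_l^t .
\]
\end{lemma}

\begin{proof}
Assume $v_l>0$. For a real vector $\mathbf u$, let $s_a$ be the variance of $\mathbf u^t\W$ given $W_l=a$. We must show
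\begin{equation}\label{key}
|s_0-s_1|\le\sum_{j\ne l}\delta_{lj}u_j^2-\Big(\sum_{j\ne l}\delta_{lj}u_j\Big)^2 .
\end{equation}
Neither side changes when a constant is added to all $u_j$, so we may take $u_j>0$.

Let $g_a$ be the generating polynomial of $(W_j)_{j\ne l}$ given $W_l=a$. The generating polynomial of $\W$ is $(1-\mu_l)g_0+\mu_lz_lg_1$. If $\operatorname{Im}z_j>0$ for all $j\ne l$, then $g_1\ne0$, and the root in $z_l$ is not in the open upper half plane. Hence $\operatorname{Im}(g_0/g_1)\ge0$, and (\ref{pick}) applies to
\[
h(s)=g_0(\mathbf1+s\mathbf u)/g_1(\mathbf1+s\mathbf u).
\]
At $s=0$ the first two derivatives of $\log g_a(\mathbf1+s\mathbf u)$ are $\sum_{j\ne l}u_jE(W_j|W_l=a)$ and $s_a-\sum_{j\ne l}u_j^2E(W_j|W_l=a)$. Since $h(0)=1$,
\[
h'(0)=\sum_{j\ne l}\delta_{lj}u_j\ge0,\qquad
h''(0)=s_0-s_1-\sum_{j\ne l}\delta_{lj}u_j^2+\Big(\sum_{j\ne l}\delta_{lj}u_j\Big)^2\le0 .
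\]
The first inequality holds for all positive $\mathbf u$, so $\delta_{lj}\ge0$. The second is one half of (\ref{key}). Replacing $\W$ by $\mathbf1-\W$ exchanges $s_0$ and $s_1$ and preserves $\delta_{lj}$, which gives the other half.
\end{proof}

For a real symmetric matrix $M$, write $M[A]=\sum_{i,j}M_{ij}A_iA_j$. This map preserves order, because $(\mathbf{ww}^t)[A]=(\sum_iw_iA_i)^2$. We have $V=\Sigma[A]$. Put
\[
D_l=\sum_{j\ne l}\delta_{lj}(A_l-A_j),\qquad N_l=\Delta_l[A],\qquad T_l=\Gamma_l[A].
\]
By Lemma \ref{lem-key}, $\pm N_l\le T_l$, so $N_l=T_l^{1/2}KT_l^{1/2}$ for a Hermitian contraction $K$. Together with (\ref{laplacian}) and (\ref{step}) this gives
\begin{equation}\label{bounds}
D_l^2\le T_l\le4R^2I,\qquad N_l^2\le4R^2T_l,\qquad\sum_lv_lT_l=2V,\qquad V\le2\sum_iv_iA_i^2\le2Q .
\end{equation}

Finally, Lieb's concavity theorem gives $E\Tr e^{H+X}\le\Tr\exp(H+\log Ee^X)$ for fixed Hermitian $H$ and random Hermitian $X$ \cite{tropp}. If $\|X\|\le a<3$, it follows that
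\begin{equation}\label{lieb}
E\Tr e^{H+X}\le\Tr\exp\left(H+EX+\frac{EX^2}{2(1-a/3)}\right).
\end{equation}

We will reveal the coordinates in random order, as in \cite{ks}, and keep the conditional variance inside the exponential. By (\ref{step}), its expected decrease pays for the fluctuation of the conditional mean. Its own fluctuation is controlled by Lemma \ref{lem-key}. The averaging over $l$ resembles the analysis of Gaussian elimination in random order by Kyng and Sachdeva \cite{ksa}.

\begin{proof}[Proof of Theorem \ref{thm-main}]
Fix $0<r\le1/(50\sqrt L)$, and put $\epsilon=5r\sqrt L\le1/10$ and $\beta=9r^2/\epsilon$. Call a pair $(\psi,\chi)$ \emph{$n$-admissible} if
\[
E\Tr e^{H+S}\le\Tr e^{H+\psi V+\chi Q}
\]
for every Hermitian $H$, every homogeneous strongly Rayleigh vector with $n$ coordinates, and all Hermitian coefficients of norm at most $r$. Every pair is $0$-admissible.

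Suppose $(\psi,\chi)$ is $(n-1)$-admissible, with $\frac12+\epsilon\le\psi\le1$ and $0\le\chi\le1$. Take a vector with $n$ coordinates, choose $l$ uniformly and independently, and condition on $(l,W_l)$. Let $P_l=\sum_{j\ne l}\delta_{lj}A_j^2$. By (\ref{step}), $S$ is $\xi_lD_l$ plus the centered sum of the remaining coordinates. For these coordinates, $V$ and $Q$ become
\[
V-v_lD_l^2+\xi_lN_l\qquad\mbox{and}\qquad Q-\mu_lA_l^2-\xi_lP_l .
\]
Therefore $E\Tr e^{H+S}\le E\Tr e^{H+\psi V+\chi Q+X}$, where
\[
X=\xi_l(D_l+\psi N_l-\chi P_l)-\psi v_lD_l^2-\chi\mu_lA_l^2,\qquad\|X\|\le2r+7r^2\le3r .
\]
With $J=\sum_lv_lD_l^2$ we have $nEX=-\psi J-\chi Q$. Using $(Y+Z)^2\le(1+\epsilon)Y^2+(1+1/\epsilon)Z^2$ and (\ref{bounds}),
\begin{align*}
E(X^2|l)&=v_l(D_l+\psi N_l-\chi P_l)^2+(\psi v_lD_l^2+\chi\mu_lA_l^2)^2\\
&\le(1+\epsilon+2r^2)v_lD_l^2+\frac{2.2r^2}{\epsilon}v_l(4T_l+\chi P_l)+2r^2\chi\mu_lA_l^2 .
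\end{align*}
Now $\sum_lv_lP_l=\sum_jv_jA_j^2\le Q$ and $r\le\epsilon/5\le1/50$. Summing over $l$,
\[
\frac{nEX^2}{2(1-r)}\le\left(\frac12+\epsilon\right)J+\beta V+\frac{\chi}{2}Q .
\]
Since $\psi\ge\frac12+\epsilon$, inequality (\ref{lieb}) shows that
\begin{equation}\label{recursion}
\left(\psi+\frac\beta n,\;\chi\Big(1-\frac1{2n}\Big)\right)\quad\mbox{is $n$-admissible.}
\end{equation}
If $\chi=4\beta$, then $\beta V\le\chi Q/2$ by (\ref{bounds}), so $(\psi,\chi)$ itself is $n$-admissible. Hence $(\frac12+\epsilon,4\beta)$ is $n$-admissible for every $n$.

We now iterate (\ref{recursion}) up to $n=2k$. If $\sum_{n\le2k}1/n\le2L$, we start from $(\frac12+\epsilon,0)$ at $n=0$. Otherwise $L<1+\log k$, so $L=1+\log_+(\|Q\|/\sigma^2)$. In that case we start from $(\frac12+\epsilon,4\beta)$ at an index $n_0$ with $2L-1\le\sum_{n_0<n\le2k}1/n\le2L$. In both cases we reach a $2k$-admissible pair with
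\[
\psi\le\tfrac12+\epsilon+2\beta L<1,\qquad\chi\|Q\|\le4\beta\sigma^2 ,
\]
and all pairs along the way lie in the required range.

Apply this with $H=0$ to the homogenized vector and the coefficients $\lambda A_i$, with $r=\lambda R$. Put $b=50R\sqrt L$. Since $\epsilon+6\beta L\le16r\sqrt L$, for $0<\lambda<1/b$ we obtain
\[
E\Tr e^{\lambda S}\le d\exp\left(\frac{\lambda^2\sigma^2}{2}(1+32\lambda R\sqrt L)\right)\le d\exp\left(\frac{\lambda^2\sigma^2}{2(1-b\lambda)}\right).
\]
Markov's inequality with $\lambda=t/(\sigma^2+bt)$ gives the bound for $\lambda_{\max}$. Replacing $A_i$ by $-A_i$ gives the bound for $\lambda_{\min}$.
\end{proof}

\section{Comparison with Gaussian matrices}
Theorem \ref{thm-main} gives a leading term $\sigma\sqrt{2\log d}$, whereas the norm is often of order $\sigma$. The next result reduces this finer question to the Gaussian case. For a random matrix $Y$ and an even integer $q$, write $\|Y\|_q=(E\tr Y^q)^{1/q}$.

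\begin{theorem}\label{thm-gauss}
Let $\W$ and $A_1,\ldots,A_k$ be as in Theorem \ref{thm-main}, with $\sigma^2=\|V\|$ and $\ell=1+\log k$. Let $G=\sum_iZ_iA_i$, where $\mathbf Z$ is centered Gaussian with the same covariance as $\W$. Then for every Hermitian $A_0$ and every even $q\ge\max(4,\log d)$,
\[
\big|\,\|A_0+S\|_q-\|A_0+G\|_q\big|\le C\left((R\ell)^{1/3}\sigma^{2/3}q^{2/3}+R\ell^{2/3}q\right).
\]
\end{theorem}

Apart from the powers of $\ell$, this is the error obtained in \cite{bvh} for independent summands. We first prove a derivative bound, which adapts the trace inequalities of that paper. Let
\[
Y(\mathbf x)=A_0+\sum_{i\ge1}x_iA_i,\qquad f(\mathbf x)=\tr Y(\mathbf x)^q .
\]
Write $\partial_{\bb}=\sum_ib_i\partial_i$ for a vector $\bb$, and $\partial_M=\sum_{i,j}M_{ij}\partial_i\partial_j$ for a matrix $M$.

\begin{lemma}\label{lem-trace}
Let $\W$ be homogeneous and strongly Rayleigh. If $a,c\ge0$ are integers with $3\le m=a+2c\le q$, and $|\eta_l|\le v_l$ for all $l$, then
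\[
\Big|\sum_l\eta_l\,\partial_{\bb_l}^a\partial_{\Delta_l}^cf(\mathbf x)\Big|\le2\|V\|\,q^m(2R)^{m-2}\tr|Y(\mathbf x)|^{q-m}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem-key}, $\Delta_l=\Gamma_l^{1/2}K\Gamma_l^{1/2}$ for a real symmetric contraction $K$. Diagonalizing $K$ gives
\[
\Delta_l=\sum_s\epsilon_{ls}\mathbf w_{ls}\mathbf w_{ls}^t,\qquad\Gamma_l=\sum_s\mathbf w_{ls}\mathbf w_{ls}^t,\qquad|\epsilon_{ls}|\le1 .
\]
Put $B_{ls}=\sum_i(\mathbf w_{ls})_iA_i$, so that $\sum_sB_{ls}^2=T_l$. The expression to be bounded is a sum of at most $q^m$ terms $\mathcal T(Y^{p_1},\ldots,Y^{p_m})$ with $\sum_ip_i=q-m$, where
\[
\mathcal T(U_1,\ldots,U_m)=\sum_l\eta_l\sum_{s_1,\ldots,s_c}\epsilon_{ls_1}\cdots\epsilon_{ls_c}\tr(C_1U_1\cdots C_mU_m).
\]
Here $(C_1,\ldots,C_m)$ is a fixed arrangement of $a$ copies of $D_l$ and two copies each of $B_{ls_1},\ldots,B_{ls_c}$.

Consider the same sum with the trace replaced by the matrix $C_1U_1\cdots U_{m-1}C_m$. Reading from right to left, write it as a product of block matrices. Each index $s_i$ is introduced by a column at its first appearance and summed by a row at its second. The index $l$ is introduced at $C_m$ and summed at $C_1$, with weight $\sqrt{v_l}$ at each end. The numbers $\epsilon_{ls}$ and $\eta_l/v_l$ are absorbed in the rows.

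By (\ref{bounds}), the two end factors have norm at most $\|\sum_lv_lT_l\|^{1/2}=(2\|V\|)^{1/2}$. Every other $C_i$ gives a factor that is block diagonal in $l$. Up to tensoring with identities, its blocks are $D_l$, the column $(B_{ls})_s$, or the row $(\epsilon_{ls}B_{ls})_s$, so its norm is at most $2R$. The same argument applies to every cyclic rotation of the trace. Thus, with $\kappa=2\|V\|(2R)^{m-2}$,
\[
|\mathcal T(U_1,\ldots,U_m)|\le\kappa\tr|U_i|\prod_{j\ne i}\|U_j\|\quad\mbox{for each $i$.}
\]
By multilinear complex interpolation \cite{cal}, $|\mathcal T|\le\kappa\prod_i(\tr|U_i|^{r_i})^{1/r_i}$ whenever $r_i\in[1,\infty]$ and $\sum_i1/r_i=1$. Take $U_i=Y^{p_i}$ and $r_i=(q-m)/p_i$. When $m=q$, all $U_i=I$ and no interpolation is needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-gauss}]
Homogenize $\W$ and reveal its $2k$ coordinates in uniformly random order. Let $\mathcal F_n$ be the information available when $n$ coordinates remain. Put
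\[
\mathbf x_n=E(\W|\mathcal F_n)-\bmu,\qquad\Sigma_n=\Cov(\W|\mathcal F_n),\qquad V_n=\Sigma_n[A],\qquad h=\sum_{n\le2k}\frac1n\le2\ell .
\]
In the step from $n$ to $n-1$, the notation of Section 2 refers to the conditional law given $\mathcal F_n$.

We first bound $V_n$. By (\ref{step}), $V_{n-1}\le V_n+\xi_lN_l$, with $l$ uniform on the remaining coordinates. For $0<\psi\le1/(4R^2)$, inequalities (\ref{bounds}) and (\ref{lieb}) give
\[
E\Tr e^{\psi V_{n-1}}\le E\Tr e^{(\psi+8\psi^2R^2/n)V_n}.
\]
Iterate from $\psi_0=1/(32R^2h)$. The coefficient never exceeds $2\psi_0$, so $Ee^{\psi_0\|V_n\|}\le de^{2\psi_0\sigma^2}$ for all $n$. Since $q\ge\log d$, integration of the tail gives
\begin{equation}\label{varbound}
(E\|V_n\|^q)^{1/q}\le s^2:=C(\sigma^2+R^2\ell q).
\end{equation}

Next let $F_n=(e^{\partial_{\Sigma_n}/2}f)(\mathbf x_n)$, the average of the polynomial $f$ under the law $N(\mathbf x_n,\Sigma_n)$. In particular $F_{2k}=\|A_0+G\|_q^q$. By (\ref{step}),
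\[
F_{n-1}=\exp\left(\xi_l\partial_{\bb_l}+\tfrac12\xi_l\partial_{\Delta_l}-\tfrac12v_l\partial_{\bb_l}^2\right)e^{\partial_{\Sigma_n}/2}f(\mathbf x_n).
\]
Expand the first exponential and average over $\xi_l$. Only finitely many terms act nontrivially on $f$. Since $E\xi_l=0$ and $E\xi_l^2=v_l$, the derivatives of orders one and two cancel. Since $|E\xi_l^j|\le v_l$ for $j\ge1$, each remaining nonconstant term $\partial_{\bb_l}^a\partial_{\Delta_l}^c$ has a coefficient of modulus at most $v_l\gamma_{ac}$. Here $\gamma_{ac}$ is the coefficient of $x^ay^c$ in $\exp(x+y/2+x^2/2)$, so $\sum\gamma_{ac}=e^2$. Lemma \ref{lem-trace} and Jensen's inequality yield
\[
|E(F_{n-1}|\mathcal F_n)-F_n|\le\frac{2\|V_n\|}{n}\sum_{3\le m=a+2c\le q}\gamma_{ac}\,q^m(2R)^{m-2}F_n^{1-m/q}.
\]

Put $\rho=2qR+(60q^2Rs^2h)^{1/3}$. As $\rho\ge2qR$, the right side is at most $30n^{-1}q^3R\|V_n\|(F_n+\rho^q)^{1-3/q}$. For $y_n=(EF_n+\rho^q)^{1/q}\ge\rho$, H\"older's inequality and (\ref{varbound}) give
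\[
\left|\frac{y_{n-1}^q}{y_n^q}-1\right|\le\frac{30q^3Rs^2}{ny_n^3}\le\frac{q}{2nh}\left(\frac\rho{y_n}\right)^3 .
\]
For $n>q$ this is at most $1/2$. Since $|(1+x)^{1/q}-1|\le2|x|/q$ for $|x|\le1/2$, we get $|y_{n-1}-y_n|\le\rho/(nh)$. Sum over $n_1<n\le2k$, where $n_1=\min(q,2k)$. Using $|y_n-(EF_n)^{1/q}|\le\rho$, we obtain
\[
\big|(EF_{n_1})^{1/q}-\|A_0+G\|_q\big|\le3\rho .
\]

It remains to handle the last $n_1\le q$ coordinates. We have $\|A_0+S-Y(\mathbf x_{n_1})\|\le qR$, and $\|V_{n_1}\|\le qR^2$ by (\ref{bounds}). The noncommutative Khintchine inequality \cite{buch} states that $\|G'\|_q\le\sqrt q\,\|EG'^2\|^{1/2}$ for a centered Hermitian Gaussian matrix $G'$. Hence both $(EF_{n_1})^{1/q}$ and $\|A_0+S\|_q$ are within $qR$ of $\|Y(\mathbf x_{n_1})\|_q$. The total error is at most $3\rho+2qR$, which proves the theorem.
\end{proof}

\section{Scalar and vector valued sums}
For a strongly Rayleigh vector $\W\in\{0,1\}^k$, put $W_0=-\sum_{i=1}^kW_i$ and $c_{ij}=-\Cov(W_i,W_j)$ for distinct $i,j\in\{0,\ldots,k\}$. After homogenization, $c_{0i}$ is the sum of $c_{ij}$ over the new coordinates $j$. Hence all $c_{ij}\ge0$ by Lemma \ref{lem-key}. With the convention $\theta_0=0$,
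\[
\operatorname{Var}(\bt^t\W)=\sum_{0\le i<j\le k}c_{ij}(\theta_i-\theta_j)^2 .
\]
Let $\phi(x)=e^x-1-x$. The covariances control the whole moment generating function.

\begin{theorem}\label{thm-scalar}
If $\W\in\{0,1\}^k$ is strongly Rayleigh, then for all $\bt\in\mathbb R^k$,
\begin{equation}\label{mgf}
\log Ee^{\bt^t(\W-\bmu)}\le\sum_{0\le i<j\le k}c_{ij}\,\phi(|\theta_i-\theta_j|).
\end{equation}
In particular, let $\sigma^2=\operatorname{Var}(\bt^t\W)>0$ and suppose $|\theta_i-\theta_j|\le b$ whenever $c_{ij}>0$. Then, with $h(x)=(1+x)\log(1+x)-x$ and $t\ge0$,
\begin{equation}\label{bennett}
P(\bt^t(\W-\bmu)\ge t)\le\exp\left(-\frac{\sigma^2}{b^2}h\Big(\frac{bt}{\sigma^2}\Big)\right)\le\exp\left(-\frac{t^2}{2\sigma^2+2bt/3}\right).
\end{equation}
The same bound holds for the left tail.
\end{theorem}

Inequality (\ref{mgf}) becomes an equality in the Poisson limit of independent coordinates with $\theta_i\ge0$.

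\begin{proof}
We may assume $\W$ homogeneous, so that $c_{0i}=0$. Call the left and right sides of (\ref{mgf}) $\Lambda(\bt)$ and $\Phi(\bt)$. Both are unchanged when a constant is added to all coordinates of $\bt$. We claim that $\Psi=\Lambda-\Phi$ satisfies
\begin{equation}\label{split}
\Psi(\bt)\le\Psi(\bt\vee s)+\Psi(\bt\wedge s)\quad\mbox{for all $s\in\mathbb R$,}
\end{equation}
where maximum and minimum are taken coordinatewise.

It is enough to treat $s=0$, with $I=\{i:\theta_i>0\}$ and $J=\{j:\theta_j<0\}$ both nonempty. Put $\alpha_i=e^{|\theta_i|}-1$ and
\[
p(x,y)=E\prod_{i\in I}(1+x\alpha_i)^{W_i}\prod_{j\in J}(1+y\alpha_j)^{1-W_j}.
\]
This polynomial is positive on $[0,\infty)^2$. It has no zero with $\operatorname{Im}x>0>\operatorname{Im}y$, because $1+x\alpha_i$ and $1/(1+y\alpha_j)$ then lie in the upper half plane.

Fix $x\ge0$. If $\operatorname{Im}y<0$, the roots $x_r$ of $p(\cdot,y)$ satisfy $\operatorname{Im}x_r\le0$. So $p_x/p=\sum_r1/(x-x_r)$ has nonpositive imaginary part wherever it is defined. By conjugation, (\ref{pick}) applies to the function $y\mapsto p_x/p$. Thus $g=\log p$ satisfies $g_{xyy}\le0$ on $[0,\infty)^2$. The same argument gives $g_{xxy}\le0$, and therefore $g_{xy}\le g_{xy}(0,0)$. Integrating over the unit square,
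\[
\Lambda(\bt)-\Lambda(\bt\vee0)-\Lambda(\bt\wedge0)=g(1,1)-g(1,0)-g(0,1)\le\sum_{i\in I,\,j\in J}c_{ij}\alpha_i\alpha_j .
\]
Since $\phi(u+w)-\phi(u)-\phi(w)=(e^u-1)(e^w-1)$, the right side equals $\Phi(\bt)-\Phi(\bt\vee0)-\Phi(\bt\wedge0)$. This proves (\ref{split}).

Divide the range of the coordinates of $\bt$ into $N$ equal intervals and apply (\ref{split}) at each division point. Each of the $N$ resulting vectors is within $O(1/N)$ of a constant vector, so it satisfies $\Psi\le\Lambda=O(N^{-2})$. Hence $\Psi(\bt)\le O(1/N)$, and (\ref{mgf}) follows as $N\to\infty$.

Since $\phi(x)/x^2$ is increasing, (\ref{mgf}) gives $\Lambda(\pm\lambda\bt)\le\sigma^2\phi(\lambda b)/b^2$ for $\lambda\ge0$. Markov's inequality with $\lambda=b^{-1}\log(1+bt/\sigma^2)$ yields (\ref{bennett}).
\end{proof}

We next treat the orthant probabilities considered in \cite{ghosh}, and the Euclidean norm. The symbol $\succeq$ denotes the coordinatewise order.

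\begin{corollary}\label{cor-vector}
Let $\W\in\{0,1\}^k$ be strongly Rayleigh and $\mathbf a_1,\ldots,\mathbf a_k\in\mathbb R^d$. With $\mathbf a_0=\mathbf0$, suppose $\|\mathbf a_i-\mathbf a_j\|_2\le b$ whenever $c_{ij}>0$. Let $\mathbf S=\sum_{i\ge1}(W_i-\mu_i)\mathbf a_i$ have covariance matrix $\Omega\ne0$. Then for $\mathbf t\succeq\mathbf0$ and $u\ge1$,
\begin{gather*}
P(\mathbf S\succeq\mathbf t),\;P(\mathbf S\preceq-\mathbf t)\le\exp\left(-\frac{\|\mathbf t\|_2^2}{2\|\Omega\|+2b\|\mathbf t\|_2/3}\right),\\
P\left(\|\mathbf S\|_2>C\big(\sqrt{\Tr\Omega}+\sqrt{u\|\Omega\|}+bu\big)\right)\le e^{-u}.
\end{gather*}
\end{corollary}

\begin{proof}
The first bound is (\ref{bennett}) for the projection of $\mathbf S$ on $\mathbf t/\|\mathbf t\|_2$. For the second we use the Gaussian perturbation argument of Catoni and Giulini \cite{cg}. Let $K(\mathbf y)=\log Ee^{\mathbf y^t\mathbf S}$, let $\mathbf Z$ be an independent standard normal vector, and take $0<\lambda,s\le1/b$. The variable $M=E_{\mathbf Z}\exp(s\mathbf Z^t\mathbf S-K(s\mathbf Z))$ has mean one, so $M\le e^u$ with probability at least $1-e^{-u}$. For every unit vector $\mathbf x$, shifting $s\mathbf Z$ by $\lambda\mathbf x$ and applying Jensen's inequality gives
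\[
\lambda\mathbf x^t\mathbf S\le EK(\lambda\mathbf x+s\mathbf Z)+\frac{\lambda^2}{2s^2}+\log M .
\]
If $\|\mathbf a\|_2\le b$, then $\phi(|y|)\le y^2e^{|y|}/2$ gives $E\phi(|\mathbf a^t(\lambda\mathbf x+s\mathbf Z)|)\le C(\lambda^2(\mathbf a^t\mathbf x)^2+s^2\|\mathbf a\|_2^2)$. Also $\Omega=\sum_{i<j}c_{ij}(\mathbf a_i-\mathbf a_j)(\mathbf a_i-\mathbf a_j)^t$. So by (\ref{mgf}),
\[
EK(\lambda\mathbf x+s\mathbf Z)\le C(\lambda^2\|\Omega\|+s^2\Tr\Omega).
\]
Choose $\lambda=\min(1/b,\sqrt{u/\|\Omega\|})$ and $s^2=\lambda/(b+\sqrt{\Tr\Omega})$, and take the supremum over $\mathbf x$.
\end{proof}

\section{Applications}
\subsection{Sampling with unequal probabilities}
Let $\W$ be the indicator of a sample of fixed size from a population with values $y_1,\ldots,y_k$, with all $\mu_i>0$. The Horvitz--Thompson estimator of the total $y=\sum_iy_i$ is $\widehat y=\sum_iW_iy_i/\mu_i$. Simple random sampling, conditional Poisson sampling and pivotal sampling in a fixed order are strongly Rayleigh \cite{bbl,bj}. Since $c_{0i}=0$, Theorem \ref{thm-scalar} gives the following.

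\begin{proposition}
For a strongly Rayleigh design of fixed size, let $b=\max_{i,j}|y_i/\mu_i-y_j/\mu_j|>0$. Then for $t>0$,
\[
P(\widehat y-y\ge t),\;P(\widehat y-y\le-t)\le\exp\left(-\frac{t^2}{2\operatorname{Var}(\widehat y)+2bt/3}\right).
\]
\end{proposition}

\subsection{Determinantal quadrature}
Consider the torus $(\mathbb Z/M\mathbb Z)^D$ with characters $\chi_j(x)=e^{2\pi ij^tx/M}$, $j\in\mathbb Z^D\cap(-M/2,M/2]^D$. Let $B$ be a cube of $N=n^D$ frequencies, $n\le M$. Let $x_1,\ldots,x_N$ be the determinantal sample with kernel $K(x,y)=M^{-D}\sum_{j\in B}\chi_j(x-y)$. Its indicator vector has covariance $\Sigma_{xy}=K(x,x)\mathbf1(x=y)-|K(x,y)|^2$. For a Hermitian $d\times d$ matrix valued function $A=\sum_j\widehat A_j\chi_j$, orthogonality of characters gives
\[
V=\sum_j\big(N-|B\cap(B+j)|\big)\widehat A_j\widehat A_j^*\le n^{D-1}\sum_j\|j\|_1\widehat A_j\widehat A_j^*,
\]
where translation is modulo $M$. Under the assumptions below, $\|Q\|\le N$, so Theorem \ref{thm-main} applies with $\sigma^2=n^{D-1}$ and $L\le1+\log n$.

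\begin{proposition}
Suppose $\|A(x)\|\le1$ for all $x$ and $\sum_j\|j\|_1\widehat A_j\widehat A_j^*\le I$. Then for $u>0$, with probability at least $1-2de^{-u}$,
\[
\Big\|\frac1N\sum_{i=1}^NA(x_i)-\widehat A_0\Big\|\le\frac{\sqrt{2u}}{N^{1/2+1/(2D)}}+\frac{100u\sqrt{1+\log n}}{N}.
\]
\end{proposition}

The bound does not depend on $M$. Inequalities based on the means give only the rate $N^{-1/2}$.

\subsection{Random graphs with dependent edges}
Let $G$ be a centered Hermitian Gaussian matrix with $\sigma^2=\|EG^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. Bandeira, Boedihardjo and van Handel \cite{bbvh} proved that $\|G\|_q\le2\sigma+Cq^{3/4}(v\sigma)^{1/2}$ for even $q$. Theorem \ref{thm-gauss} transfers this bound to strongly Rayleigh sums.

\begin{proposition}
For each $d$, let $X$ be the adjacency matrix of a random graph on $d$ vertices whose edge indicators are strongly Rayleigh. Put $\sigma^2=\|E(X-EX)^2\|$. If $\sigma/(\log d)^3\to\infty$ as $d\to\infty$, then
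\[
E\|X-EX\|\le(2+o(1))\,\sigma .
\]
\end{proposition}

\begin{proof}
Here $R=1$ and $\ell\le1+2\log d$. By homogenization and (\ref{laplacian}), the covariance matrix of the edge indicators has norm at most $2\max_iv_i\le1/2$. So the matching Gaussian matrix has $v\le1$, and
\[
E\|X-EX\|\le d^{1/q}\|X-EX\|_q\le d^{1/q}\left(2\sigma+C\big(q^{3/4}\sigma^{1/2}+\ell^{1/3}\sigma^{2/3}q^{2/3}+\ell^{2/3}q\big)\right).
\]
Let $q/\log d$ tend to infinity slowly enough.
\end{proof}

The constant $2$ is attained by dense Erd\H{o}s--R\'enyi graphs.

\begin{thebibliography}{99}\small
\bibitem{ak} Adamczak, R. and Kavvadias, I. (2025). Matrix concentration inequalities for dependent binary random variables. Preprint.
\bibitem{bbvh} Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} \textbf{234}.
\bibitem{bgst} Bardenet, R., Ghosh, S., Simon-Onfroy, H. and Tran, H.-S. (2024). Small coresets via negative dependence: DPPs, linear statistics, and concentration. \emph{NeurIPS}.
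\bibitem{bc} Bertail, P. and Cl\'emen\c{c}on, S. (2019). Bernstein-type exponential inequalities in survey sampling: conditional Poisson sampling schemes. \emph{Bernoulli} \textbf{25}.
\bibitem{bbl} Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} \textbf{22}.
\bibitem{bvh} Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} \textbf{34}.
\bibitem{bj} Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scand. J. Stat.} \textbf{39}.
\bibitem{bd} Breuer, J. and Duits, M. (2014). The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. \emph{Adv. Math.} \textbf{265}.
\bibitem{buch} Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} \textbf{319}.
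\bibitem{cal} Calder\'on, A. P. (1964). Intermediate spaces and interpolation, the complex method. \emph{Studia Math.} \textbf{24}.
\bibitem{cg} Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint.
\bibitem{ghosh} Ghosh, S. (2010). Multivariate concentration of measure type results using exchangeable pairs and size biasing. Preprint, arXiv.
\bibitem{gg} Ghosh, S. and Goldstein, L. (2011). Concentration of measures via size-biased couplings. \emph{Probab. Theory Related Fields} \textbf{149}.
\bibitem{glp} Ghosh, S., Liggett, T. M. and Pemantle, R. (2017). Multivariate CLT follows from strong Rayleigh property. \emph{Proc. ANALCO}.
\bibitem{kks} Kaufman, T., Kyng, R. and Sold\`a, F. (2022). Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. \emph{Proc. SODA}.
\bibitem{ksa} Kyng, R. and Sachdeva, S. (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. \emph{Proc. FOCS}.
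\bibitem{ks} Kyng, R. and Song, Z. (2018). A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. \emph{Proc. FOCS}.
\bibitem{mss} Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} \textbf{182}.
\bibitem{ms} Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. Preprint.
\bibitem{pp} Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.} \textbf{23}.
\bibitem{tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12}.
\bibitem{tropp2} Tropp, J. A. (2026). Universality laws for random matrices via exchangeable counterparts. arXiv:2603.05803.
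\end{thebibliography}
\end{document}
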